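# Short Proofs of the Duality and Optimality Guarantees for Learning with Exponentially-Many Conjunctive Features

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hierarchical-Task Numerical conjunctive feature Learning (HTNL), due to Zhao, Chen, and Ye, selects keyword conjunctions from an exponentially large lattice. Its guarantee consists of a simplified dual problem, a stopping test that bounds the duality gap, and a polynomial bound on the cost of that test. The existing arguments pass through a second dual problem and import their central steps from hierarchical kernel learning. This paper derives the simplified dual from Jensen's inequality and textbook SVM duality, the gap bound from Jensen's inequality alone, and the cost bound from the binomial theorem. The stopping test needs one correction: its maximum over geographical neighborhoods must become an $\ell_{\bar p}$-norm. A counterexample shows that the original test is invalid and that the exponent $\bar p$ is the best possible. The corrected test has the same cost, and the two agree when there is one neighborhood.

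**Index Terms**—conjunctive feature learning, hierarchical kernel learning, active set algorithm, duality gap

## 1 Introduction

Keyword co-occurrences in social media help to forecast protests and disease outbreaks, but a vocabulary $V$ generates $2^{|V|}$ of them. The HTNL algorithm of Zhao, Chen, and Ye [1] optimizes over a small active set of conjunctions and then certifies that the others can be ignored. Three theorems of [1] support it. Theorem 1 replaces a dual problem having three families of weights by one having a single simplex of weights. Theorem 2 gives the certificate, and Theorem 3 bounds its cost. Either of the first two could be called the main theorem, so all three are treated here, under their original numbers.

The existing analysis has three difficulties. **1) A detour through a second dual.** The proof of Theorem 1 imports a min–max identity, passes to an epigraph form, applies the Sion–Kakutani theorem, and dualizes again with a Lagrangian. The simplex weights appear only at the end, as multipliers. **2) An imported certificate.** The key inequality for Theorem 2 is quoted from Bach [3], whose setting has one task and $p=2$. **3) A misplaced maximum.** That inequality is used with a maximum over neighborhoods outside a sum over conjunctions, which makes the resulting test invalid.

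The first two difficulties disappear once the simplex weights are introduced in the primal problem, and the resulting proof shows how to repair the third. The contributions are the following:

- **Derive the simplified dual directly.** The regularizer is a pointwise minimum of weighted $\ell_p$-norms. Dualizing each of these norms gives Theorem 1.
- **Prove the certificate without duality.** One inequality bounds the weight of every inactive conjunction by a linear function of the simplex weights. Exchanging two sums then gives the corrected Theorem 2.
- **Determine the right stopping test.** The corrected test meets the time bound of Theorem 3, and it fails if its exponent is increased.

Section 2 discusses earlier work and Section 3 fixes the notation. Section 4 describes the regularizer, Section 5 states the three theorems, and Section 6 presents the counterexample. Section 7 concludes. All proofs are in the appendices.

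## 2 Related Work

**Hierarchical kernel learning.** Bach [2], [3] introduced the framework for $p=2$. The active set method, the form of the stopping test, its denominators, and its evaluation by a product formula all originate there. The first identity of Lemma 2 below is the $\ell_p$ version of his variational formula. Jenatton, Audibert, and Bach [7] gave a related test for general overlapping groups. These certificates come from constructing a feasible point of an auxiliary dual problem. Appendix D uses the same proportional weighting of ancestors, but needs no auxiliary problem.

**Rule ensembles and multi-task extensions.** The closest work is that of Jawanpuria, Nath, and Ramakrishnan [4], [5]. They treated $p\in(1,2]$ and obtained the weights $\eta_u(\beta)$ and the simplified dual, by the Lagrangian route that [1] follows. Jawanpuria and Nath [6] allowed several kernels at each node. Their test sums over those kernels, which is analogous to taking an $\ell_1$-norm over neighborhoods. Song, Cai, and Zhao [10] recently compared solvers for HTNL, working from the three-family quadratic form and a per-feature admission score.

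**Variational forms of norms.** Lemma 1 is a classical form of Hölder's inequality [11], often named after Radon. Micchelli and Pontil [8] used it in kernel learning. Passing between variational forms of a norm and of its dual is standard [9], and separating a norm into active and inactive parts is the idea behind weak decomposability [12]. None of these tools is new. What this paper adds is the shorter route through them, the correction, and its sharpness.

## 3 Problem Formulation

Let $\mathcal V=2^V$. For $v\in\mathcal V$, let $A(v)$ be the set of its subsets (ancestors) and $D(v)$ the set of its supersets (descendants). Both contain $v$. Put $d_v=a^{|v|}$ with $a>0$.

The finite set $S$ of locations is partitioned into neighborhoods $g\in G$. At location $s$ and time $t\in T$ there are a label $y_{s,t}\in\{\pm1\}$ and a list $X_{s,t}$ of messages, each a subset of $V$. The feature $\phi_v(X_{s,t})$ counts the messages that contain $v$.

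Fix $C>0$ and $p\in(1,2]$. For coefficients $W=(W_{s,u})$, write $W_{g,u}=(W_{s,u})_{s\in g}$ and

$$
r_u=\sum_{g\in G}\|W_{g,u}\|_2,\qquad
\Omega(W)=\sum_{v\in\mathcal V}d_v\Big(\sum_{u\in D(v)}r_u^p\Big)^{1/p}.
\tag{1}
$$

The HTNL problem is

$$
\min_{W,b}\ L(W,b)+\tfrac12\Omega(W)^2,
\tag{2}
$$

where $L(W,b)=C\sum_{s,t}\max\{0,\,1-y_{s,t}(\sum_vW_{s,v}\phi_v(X_{s,t})+b_s)\}$. Table 1 lists the remaining notation. Throughout, $0^{-k}=\infty$ and $\infty^{-k}=0$ for $k>0$, and $0\cdot\infty=0$.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\hat p$, $\bar p$ | $\hat p=p/(2-p)$ and $\bar p=p/(2p-2)\ge1$, so that $2\bar p$ is conjugate to $p$ |
| $\Delta_I$ | $\{w\in\mathbb R^I: w\ge0,\ \sum_iw_i\le1\}$ |
| $\mathcal A$ | $\{\alpha\in[0,C]^{S\times T}:\sum_t\alpha_{s,t}y_{s,t}=0\text{ for all }s\}$ |
| $z=z(\alpha)$ | $z_{s,u}=\sum_t\alpha_{s,t}y_{s,t}\phi_u(X_{s,t})$ |
| $h(g,u)$, $\hat h(u)$ | $h(g,u)=\sum_{s\in g}z_{s,u}^2$ and $\hat h(u)=\max_gh(g,u)$ |
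| $N^*$ | the dual of a norm $N$: $N^*(z)=\max\{\langle W,z\rangle:N(W)\le1\}$ |

## 4 Model

### 4.1 The basic inequality

**Lemma 1.** *For $k>1$ and finitely many $x_i,w_i\ge0$,*

$$
\sum_ix_i^kw_i^{1-k}\ \ge\ \Big(\sum_ix_i\Big)^k\Big(\sum_iw_i\Big)^{1-k}.
\tag{3}
$$

*Consequently $\min_{w\in\Delta_I}\sum_ix_i^kw_i^{1-k}=(\sum_ix_i)^k$.*

The proof is in Appendix A.

### 4.2 The regularizer as a minimum of simpler norms

For $\beta\in\Delta_{\mathcal V}$, define

$$
\eta_u(\beta)=\Big(\sum_{v\in A(u)}d_v^p\beta_v^{1-p}\Big)^{1/(1-p)},\qquad
N_\beta(W)^p=\sum_u\eta_u(\beta)^{1-p}\,r_u^p .
$$

Let $\theta=(\gamma,\lambda,\mu)$ range over the three families of weights of [1]. That is, $\gamma\in\Delta_{\mathcal V}$, each $\lambda_v\in\mathbb R_{\ge0}^{D(v)}$ satisfies $\|\lambda_v\|_{\hat p}\le1$, and $\mu_{v,u}\in\Delta_G$ for each $u\in D(v)$. Define

$$
\Psi_{u,g}(\theta)=\Big(\sum_{v\in A(u)}\frac{d_v^2}{\gamma_v\lambda_{v,u}\mu_{v,u,g}}\Big)^{-1},\qquad
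N_\theta(W)^2=\sum_{u,g}\Psi_{u,g}(\theta)^{-1}\|W_{g,u}\|_2^2 .
$$

Each $N_\beta$ or $N_\theta$ is a norm on a coordinate subspace and equals $+\infty$ elsewhere.

**Lemma 2.** *For every $W$, $\ \Omega(W)=\min_\beta N_\beta(W)=\min_\theta N_\theta(W)$.*

The proof is in Appendix B. The identity for $\theta$ appears in [1]. The identity for $\beta$ is the one that removes the detour.

## 5 Optimization Algorithm

### 5.1 Duality form

Put

$$
Q(\alpha,\beta)=\Big(\sum_u\eta_u(\beta)\,\hat h(u)^{\bar p}\Big)^{1/\bar p},\qquad
F(\alpha,\beta)=\sum_{s,t}\alpha_{s,t}-\tfrac12Q(\alpha,\beta).
$$

Equations (9) and (10) of [1] are, respectively,

$$
\min_\theta\max_{\alpha\in\mathcal A}\ \sum_{s,t}\alpha_{s,t}-\tfrac12\sum_{u,g}\Psi_{u,g}(\theta)h(g,u)
\tag{4}
$$

and

$$
\min_{\beta\in\Delta_{\mathcal V}}\max_{\alpha\in\mathcal A}\ F(\alpha,\beta).
\tag{5}
$$

**Theorem 1.** *Problems (4) and (5) are equivalent, in the following sense.*

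*(i) Both attain the optimal value of (2). A weight vector $\theta$ or $\beta$ is optimal exactly when it attains the minimum in Lemma 2 at some solution $W$ of (2).*

*(ii) For every $\alpha\in\mathcal A$,*

$$
\max_\theta\sum_{u,g}\Psi_{u,g}(\theta)h(g,u)=\max_\beta Q(\alpha,\beta)=\Omega^*(z(\alpha))^2 .
$$

*In both problems, exchanging the minimum and the maximum preserves the value.*

The proof is in Appendix C.

### 5.2 Active set algorithm

An *active set* is a nonempty family $\mathcal U\subseteq\mathcal V$ that contains the ancestors of its members. Let $\partial\mathcal U$ be the set of minimal members of $\mathcal V\setminus\mathcal U$, called *sources*. Extend vectors in $\Delta_{\mathcal U}$ by zeros. For such vectors $\eta_u(\beta)=0$ outside $\mathcal U$, so restricting (5) to $\Delta_{\mathcal U}$ gives the subproblem of [1, Eq. (11)]. Its duality gap is

$$
\operatorname{gap}_{\mathcal U}(\alpha,\beta)=\max_{\alpha'\in\mathcal A}F(\alpha',\beta)-\inf_{\beta'\in\Delta_{\mathcal U}}F(\alpha,\beta').
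$$

The gap of the full problem is $\operatorname{gap}_{\mathcal V}$.

The algorithm starts from $\mathcal U=\{\emptyset\}$. It solves the subproblem, adds the sources that violate test (6) below, and repeats until none does.

### 5.3 Theoretical analysis

For $u\subseteq v$ and $g\in G$, let

$$
\delta_{u,v}=\sum_{x\in A(v)\cap D(u)}d_x,\qquad
R(g,u)=\sum_{v\in D(u)}\frac{h(g,v)}{\delta_{u,v}^2}.
$$

A maximum over an empty set of sources is taken to be zero.

**Theorem 2.** *Let $\mathcal U$ be an active set, and let $\alpha\in\mathcal A$ and $\beta\in\Delta_{\mathcal U}$ satisfy $\operatorname{gap}_{\mathcal U}(\alpha,\beta)\le\epsilon_{\mathcal U}\le\epsilon$. If*

$$
\max_{u\in\partial\mathcal U}\Big(\sum_{g\in G}R(g,u)^{\bar p}\Big)^{1/\bar p}\le Q(\alpha,\beta)+2(\epsilon-\epsilon_{\mathcal U}),
\tag{6}
$$

*then $\operatorname{gap}_{\mathcal V}(\alpha,\beta)\le\epsilon$. The same conclusion holds with the left side of (6) replaced by the quantity*

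$$
\tau=\max_{u\in\partial\mathcal U}\Big(\sum_{v\in D(u)}\big(\hat h(v)/\delta_{u,v}^2\big)^{\bar p}\Big)^{1/\bar p},
$$

*which is never larger.*

The proof is in Appendix D. The test in [1, Eq. (14)] has $\max_gR(g,u)$ in place of the $\ell_{\bar p}$-norm in (6). Here its index misprints are read in the intended way: sources belong to the complement of $\mathcal U$, and the denominators are those of [1, Appendix E].

For $|G|=1$ the two tests coincide. For general $G$, the original test is invalid (Section 6). Another natural repair moves its maximum inside the sum, giving $\max_u\sum_{v\in D(u)}\hat h(v)/\delta_{u,v}^2$. This is at least $\tau$, so Theorem 2 covers that version too.

Let $n_s\ge1$ be the number of messages at location $s$, and let $\mathcal U^*$ be the final active set.

**Theorem 3.** *All the tests (6) in one run of the algorithm together take $O\big((\sum_sn_s^2)\,|\mathcal U^*|^2\,|V|\big)$ arithmetic and table operations.*

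The proof is in Appendix E. This is the bound of [1], with its unspecified factor $e$ taken to be the maximum out-degree $|V|$ of the lattice.

The proofs of Theorems 1 and 2 work for any finite directed acyclic graph and any positive weights $d_v$. They also cover overlapping neighborhoods, if in (2) each neighborhood has its own copy of its coefficients and the copies are added in the predictor.

## 6 Counterexample

For $\nu\in[1,\infty]$, the *$\nu$-test* is (6) with the $\ell_\nu$-norm over $G$. The original test has $\nu=\infty$. Theorem 2 shows that every $\nu\le\bar p$ is valid.

**Proposition 1.** *Fix $p\in(1,2]$. For every $a>0$, there is an instance in which the $\infty$-test accepts an exact solution of the subproblem whose error in (5) exceeds $\epsilon$. For every $\nu>\bar p$, the $\nu$-test fails in the same way for some $a>0$.*

The proof is in Appendix F. In the instances used, different conjunctions are informative in different neighborhoods. A maximum over neighborhoods sees one of them, whereas the model can use them all.

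## 7 Conclusion

Writing the HTNL regularizer as a minimum of weighted $\ell_p$-norms reduces its simplified dual to ordinary SVM duality. The same elementary inequality gives the optimality certificate directly. Theorem 1 of [1] holds as stated. Its stopping test is valid after the maximum over neighborhoods is replaced by an $\ell_{\bar p}$-norm, at no additional asymptotic cost.

## Appendix A: Proof of Lemma 1

*Proof.* If $w_i=0<x_i$ for some $i$, the left side of (3) is infinite. Otherwise discard the indices with $w_i=0$. If none remain, both sides vanish. If some remain, (3) is Jensen's inequality for $\xi\mapsto\xi^k$ at the points $x_i/w_i$ with probabilities $w_i/\sum_jw_j$. The stated minimum is attained at $w=x/\sum_jx_j$, or at any $w$ if $x=0$. □

## Appendix B: Proof of Lemma 2

*Proof.* Exchanging the sums over $u$ and $v$ gives

$$
N_\beta(W)^p=\sum_v\beta_v^{1-p}\,d_v^p\sum_{u\in D(v)}r_u^p .
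$$

By Lemma 1 with $k=p$, the minimum over $\beta$ is $\Omega(W)^p$. Likewise,

$$
N_\theta(W)^2=\sum_v\frac{d_v^2}{\gamma_v}\sum_{u\in D(v)}\frac1{\lambda_{v,u}}\sum_g\frac{\|W_{g,u}\|_2^2}{\mu_{v,u,g}} .
$$

Minimize from the inside out. Lemma 1 with $k=2$ turns the inner sum into $r_u^2$. With $k=2/p$, $x_u=r_u^p$ and $w_u=\lambda_{v,u}^{\hat p}$, it turns the middle sum into $(\sum_{u\in D(v)}r_u^p)^{2/p}$. (For $p=2$, simply take $\lambda_{v,u}=1$.) With $k=2$, it turns the outer sum into $\Omega(W)^2$. □

## Appendix C: Proof of Theorem 1

We first recall ordinary SVM duality, which is already needed to pass from (2) to (4).

**Lemma 3.** *If $N$ is a norm on a subspace and $+\infty$ elsewhere, then*

$$
\min_{W,b}\ L(W,b)+\tfrac12N(W)^2=\max_{\alpha\in\mathcal A}\ \sum_{s,t}\alpha_{s,t}-\tfrac12N^*(z(\alpha))^2 .
$$

*Proof.* The hinge loss is

$$
L(W,b)=\max_{\alpha\in[0,C]^{S\times T}}\ \sum_{s,t}\alpha_{s,t}-\langle W,z(\alpha)\rangle-\sum_sb_s\sum_t\alpha_{s,t}y_{s,t}.
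$$

For a continuous convex–concave function on a product of convex sets, the infimum and maximum commute when the maximizing variable ranges over a compact set [13]. Apply this with $W$ in the subspace. The infimum over $b$ forces $\alpha\in\mathcal A$, and $\inf_W\{\frac12N(W)^2-\langle W,z\rangle\}=-\frac12N^*(z)^2$.

The primal minimum is attained: $W$ can be confined to a ball, and then $b$ to a box outside which the loss does not decrease. □

*Proof of Theorem 1.* The dual of the norm $r_u$, evaluated at $z$, is $\max_g\|z_{g,u}\|_2=\hat h(u)^{1/2}$. Since $N_\beta$ is a weighted $\ell_p$-norm of the $r_u$ and $N_\theta$ is a weighted Euclidean norm, the usual $\ell_p$ duality gives

$$
N_\beta^*(z)^2=Q(\alpha,\beta),\qquad
N_\theta^*(z)^2=\sum_{u,g}\Psi_{u,g}(\theta)h(g,u).
\tag{7}
$$

(i) By (7) and Lemma 3, for each $\beta$,

$$
\max_{\alpha\in\mathcal A}F(\alpha,\beta)=\min_{W,b}\ L(W,b)+\tfrac12N_\beta(W)^2 .
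$$

Minimize both sides over $\beta$. The left side becomes (5), and by Lemma 2 the right side becomes (2). The joint minimizers are the triples in which $(W,b)$ solves (2) and $N_\beta(W)=\Omega(W)$. The same argument with $N_\theta$ applies to (4).

(ii) By Lemma 2, the unit ball of $\Omega$ is the union of the unit balls of the $N_\beta$, and also of those of the $N_\theta$. Hence $\Omega^*=\max_\beta N_\beta^*=\max_\theta N_\theta^*$, and (7) gives the identity. Both max–min problems are therefore the right side of Lemma 3 with $N=\Omega$, whose value is that of (2). □

## Appendix D: Proof of Theorem 2

*Proof.* Put $M_{\mathcal U}=\sup_{\beta'\in\Delta_{\mathcal U}}Q(\alpha,\beta')$, and define $M_{\mathcal V}$ likewise. We claim that

$$
M_{\mathcal V}\le\max\{M_{\mathcal U},\tau\}.
\tag{8}
$$

Fix $\beta'\in\Delta_{\mathcal V}$ and let $\pi=\sum_{x\in\mathcal U}\beta'_x$. For $v\in\mathcal U$, the weight $\eta_v(\beta')$ depends only on the coordinates in $\mathcal U$ and is homogeneous of degree one. Hence

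$$
\sum_{v\in\mathcal U}\eta_v(\beta')\hat h(v)^{\bar p}\le\pi M_{\mathcal U}^{\bar p}.
\tag{9}
$$

For $v\notin\mathcal U$, let $B_v=A(v)\setminus\mathcal U$ and $\delta_v=\sum_{x\in B_v}d_x$. Dropping the active ancestors and applying (3) gives

$$
\eta_v(\beta')^{1-p}\ge\sum_{x\in B_v}d_x^p(\beta'_x)^{1-p}\ge\delta_v^p\Big(\sum_{x\in B_v}\beta'_x\Big)^{1-p}.
$$

Equivalently, $\eta_v(\beta')\le\delta_v^{-2\bar p}\sum_{x\in B_v}\beta'_x$. Exchanging sums, we obtain

$$
\sum_{v\notin\mathcal U}\eta_v(\beta')\hat h(v)^{\bar p}
\le\sum_{x\notin\mathcal U}\beta'_x\sum_{v\in D(x)}\Big(\frac{\hat h(v)}{\delta_v^2}\Big)^{\bar p}
\le(1-\pi)\tau^{\bar p}.
\tag{10}
$$

For the last step, choose a source $u\in A(x)$. Then $D(x)\subseteq D(u)$, and $\delta_v\ge\delta_{u,v}$ because $D(u)$ is disjoint from $\mathcal U$. Adding (9) and (10) proves (8).

The two gaps have the same first term, and $M_{\mathcal U}\ge Q(\alpha,\beta)$. Therefore

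$$
\operatorname{gap}_{\mathcal V}(\alpha,\beta)
=\operatorname{gap}_{\mathcal U}(\alpha,\beta)+\tfrac12(M_{\mathcal V}-M_{\mathcal U})
\le\epsilon_{\mathcal U}+\tfrac12\max\{0,\tau-Q(\alpha,\beta)\}.
$$

This is at most $\epsilon$ when $\tau\le Q(\alpha,\beta)+2(\epsilon-\epsilon_{\mathcal U})$. Finally, $\tau$ is at most the left side of (6), because $\bar p\ge1$ gives

$$
\sum_{v\in D(u)}\Big(\frac{\hat h(v)}{\delta_{u,v}^2}\Big)^{\bar p}
\le\sum_g\sum_{v\in D(u)}\Big(\frac{h(g,v)}{\delta_{u,v}^2}\Big)^{\bar p}
\le\sum_gR(g,u)^{\bar p}. \qquad\square
$$

## Appendix E: Proof of Theorem 3

*Proof.* Give each message $m$ in $X_{s,t}$ the weight $\sigma_m=\alpha_{s,t}y_{s,t}$. Then $z_{s,v}$ is the total weight of the messages at $s$ that contain $v$.

The binomial theorem gives $\delta_{u,v}=a^{|u|}(1+a)^{|v|-|u|}$. Expand $z_{s,v}^2$ as a sum over ordered pairs of messages, and apply the binomial theorem again to the sum over $u\subseteq v\subseteq m\cap m'$. With $\kappa=1+(1+a)^{-2}$, this yields

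$$
R(g,u)=(a^2\kappa)^{-|u|}\sum_{s\in g}\ \sum_{\substack{m,m'\text{ at }s\\ u\subseteq m\cap m'}}\sigma_m\sigma_{m'}\,\kappa^{|m\cap m'|}.
\tag{11}
$$

Let $P=\sum_sn_s^2$. The powers $\kappa^{|m\cap m'|}$ are tabulated once, in $O(P|V|)$ operations.

Every source is an active node plus one word, so there are at most $|\mathcal U||V|$ sources. They are maintained by counting the active parents of each child of an active node, at $O(|V|)$ table operations per insertion. The messages containing a source are found by filtering the list of one parent.

Thus (11) costs $O(P)$ per source, for all $g$ together. The right side of (6) is read off the objective value returned by the subproblem solver. One test therefore costs $O(P|\mathcal U||V|)$. Each failed test enlarges $\mathcal U$, so there are at most $|\mathcal U^*|$ tests. □

## Appendix F: Proof of Proposition 1

*Proof.* Take $|V|=n\ge2$, $C=1$ and $K=\binom n2$. Each pair $s=\{i,j\}\subseteq V$ is a location and forms its own neighborhood. It has a positive sample with messages $\{i,j\}$ and $\emptyset$, and a negative sample with messages $\{i\}$ and $\{j\}$.

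Feasibility forces the two dual variables at $s$ to have a common value $\alpha_s$. Then $z_{s,v}=\alpha_s$ if $v=s$, and $z_{s,v}=0$ otherwise.

For $\mathcal U=\{\emptyset\}$ and any $\beta\in\Delta_{\mathcal U}$, we have $Q=0$ on $\mathcal A$. So $\alpha\equiv1$ solves the subproblem exactly, with value $2K$ and $\epsilon_{\mathcal U}=0$. The sources are the singletons, and the left side of the $\nu$-test is

$$
\rho_\nu=\frac{(n-1)^{1/\nu}}{a^2(1+a)^2}.
$$

The test therefore accepts with $\epsilon=\rho_\nu/2$.

Now let $W_{s,v}=1$ if $v=s$, and $W_{s,v}=0$ otherwise. Then

$$
\omega:=\Omega(W)=K^{1/p}+an(n-1)^{1/p}+a^2K .
$$

Put $c=K/\omega^2\le1$. At coefficients $cW$ and intercepts $b_s=-1$, the objective (2) equals

$$
K(2-c)+\tfrac12c^2\omega^2=2K-\frac{K^2}{2\omega^2}.
$$

By Theorem 1, the accepted value $2K$ exceeds the optimum of (5) by at least $K^2/(2\omega^2)$. The duality gap is at least as large. It remains to arrange that $K^2/\omega^2>\rho_\nu$.

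- For $\nu=\infty$ and fixed $a$, we have $K^2/\omega^2\to a^{-4}>\rho_\infty$ as $n\to\infty$. For example, $p=3/2$, $a=2$ and $n=28$ give $K=378$ and $\omega<2080$, so $K^2/\omega^2>1/36=\rho_\infty$.
- For $\nu>\bar p$, take $a=n^{1/p-1}$. Each term of $\omega$ is at most $n^{2/p}$, and $K\ge n^2/4$. Hence $K^2/\omega^2\ge n^{2/\bar p}/144$, whereas $\rho_\nu\le n^{1/\nu+1/\bar p}$. The ratio of the first quantity to the second tends to infinity. □

*Remark.* If the index misprints in [1, Eq. (14)] are taken literally, its left side is $\max_g\sum_{v\in\mathcal V}h(g,v)$, which does not depend on the active set. This equals $1$ in the example above, so that reading also fails for every $a<1$. For $a\ge1$ it is valid for a trivial reason: $\eta_v(\beta')\le\beta'_v$ gives $M_{\mathcal V}\le\max_v\hat h(v)$, and the gap computation in Appendix D applies with this bound in place of $\tau$.
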